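\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\dec}{\mathsf{dec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Time reversibility and approximate equilibrium existence for Bayesian economies with Gaussian ARMA signals, with applications to random quasi-variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Each of finitely many agents observes the whole past of one coordinate of a stationary Gaussian process with a rational, positive definite spectral density. If the process is time reversible up to a filtering of each coordinate, we prove that every Bayesian game with compact metric action sets and integrably bounded payoffs, continuous in the actions, has an ex ante $\varepsilon$-equilibrium for every $\varepsilon>0$. In the other direction, under an explicit condition on three of the signals, we construct a finite-action game with no $\varepsilon$-equilibrium for small $\varepsilon$. With three or more agents, this condition holds for almost every moving average of any given positive order. When all long-run covariances between different agents are nonzero, reversibility is necessary and sufficient for existence to persist under small private noise. The obstruction is a Fredholm index. We obtain corresponding results for Bayesian fuzzy equilibria, random quasi-variational inequalities and random fixed points.

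\medskip
\noindent AMS Subject Classification: 91A27, 91B50, 47H10, 47B35, 49J40.

\section{INTRODUCTION}

Patriche \cite{P} extended Debreu's abstract economy \cite{De} to agents with private $\sigma$-algebras and fuzzy preferences, and applied the model to random quasi-variational inequalities. Her existence statements allow arbitrary information, but assume continuity properties of the preferences in the weak topology of the strategy space. When preferences come from conditional expected utility, these assumptions restrict the information as well. This leads to the question of which information structures guarantee an equilibrium. In a fuzzy economy an agent ignores gains below a threshold, so it is natural to ask for approximate equilibria.

Equilibria exist if the joint law of the signals is absolutely continuous with respect to the product of its marginals \cite{MW,B}. There are further results for purely atomic beliefs \cite{HL1,HL2}, for nested information \cite{JLS}, and for monotone or concave potential games \cite{U,EH}. For a different solution concept, based on finite additivity, see \cite{KPS}. Simon \cite{S} and Hellman \cite{H} gave games without measurable equilibria. Simon and Tomkowicz \cite{ST1,ST2} showed that even ex ante approximate equilibria can fail to exist; see also \cite{BST}. Their information structures are built for the purpose from non-amenable semigroups or groups.

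We study the standard information structure of economies with dispersed information, which goes back to Townsend \cite{T}: every agent observes the history of a Gaussian time series. Two correlated infinite histories have a singular joint law, and the beliefs are neither atomic nor nested. Thus the results above do not decide existence for general payoffs.

We show that the answer depends on time reversibility. Reversible signals guarantee approximate equilibria (Theorem 1). This covers two agents, and any number of agents with a single common shock. For three or more agents, however, nonexistence is generic (Theorems 2 and 3). For example, let $\xi,\eta,\zeta^1,\zeta^2,\zeta^3$ be independent standard Gaussian white noises, and let three agents observe, respectively,
\begin{equation}\label{ex}
y^1_t=\xi_t+\eta_t+\zeta^1_t,\qquad y^2_t=\xi_t+\eta_{t-1}+\zeta^2_t,\qquad y^3_t=\xi_t+\zeta^3_t\qquad(t\le0).
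\end{equation}
On this structure there is a finite-action game, with bounded payoffs depending on finitely many signals, which has no $\varepsilon$-equilibrium for small $\varepsilon$. If the one-period delay is removed, every game has $\varepsilon$-equilibria for all $\varepsilon>0$. The genericity concerns the signals; the game is constructed for the given signals.

Several ideas in the proofs come from elsewhere. Existence rests on quasidiagonality, and it is classical that a Fredholm index obstructs this property \cite{Ha,BDF}. Maps of noncompact convex sets without approximate fixed points were constructed by Lin and Sternfeld \cite{LS}. Our map detects an index as a spectral flow, in the sense of \cite{APS}. The simulation of a circuit by a game follows the idea of \cite{DGP}. The main new step is to show that three agents who forecast each other can carry out operator algebra in the second Wiener chaos, and that this turns an index into the failure of approximate equilibrium.

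Section 2 fixes the notation. Section 3 presents the model and proves the main theorems. Section 4 treats random quasi-variational inequalities and random fixed points. The standard results that we use are stated in the Appendix.

\section{NOTATION AND DEFINITIONS}

Let $\T=\R/2\pi\mathbb Z$. A function on $\T$ is called \emph{rational} if it is a rational function of $e^{\ii\theta}$ with real coefficients and no pole on $\T$. The symbol $\|\cdot\|_2$ denotes both the $L^2$ norm and the Hilbert--Schmidt norm. We write $\proj_D$ for the metric projection onto a closed convex set $D$. For an operator $K$ on $\ell^2$, $K^T$ is its transpose in the standard basis.

Let $(\Omega,\F,\mu)$ be a probability space.

\begin{definition}
A \emph{signal structure} is a centered real stationary Gaussian process $(y^1_t,\dots,y^n_t)_{t\in\mathbb Z}$ whose spectral density
\[
S_{ij}(\theta)=\sum_{k\in\mathbb Z}E[y^i_{-k}y^j_0]\,e^{\ii k\theta}
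\]
has rational entries and is positive definite for every $\theta$. The private information of agent $i$ is $\F_i=\sigma(y^i_t:t\le0)$. We put $E_i=E[\,\cdot\mid\F_i]$.
\end{definition}

\begin{definition}
The structure is \emph{reversible} if every cyclic product $S_{i_1i_2}S_{i_2i_3}\cdots S_{i_ri_1}$ is real-valued.
\end{definition}

Reversibility is equivalent to the existence of rational functions $\nu_i$ of modulus one with
\begin{equation}\label{gauge}
\nu_i\overline{S_{ij}}=S_{ij}\nu_j\qquad\text{for all }i,j.
\end{equation}
Indeed, one defines $\nu_i/\nu_j=S_{ij}/\overline{S_{ij}}$ along a spanning forest of the graph $\{S_{ij}\not\equiv0\}$, and the other edges are consistent exactly when the cyclic products are real. Since $\overline S$ is the density of the reversed process, (\ref{gauge}) says that reversing time has the same effect on the law as filtering each signal separately. Every structure with two agents is reversible. So is every structure with one common shock, that is, with $S_{ij}=a_i\overline{a_j}$ for $i\ne j$.

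Let $H_i$ be the closed real span of $\{y^i_t:t\le0\}$, and let $P_i$ be the orthogonal projection onto $H_i$. By the Fej\'er--Riesz theorem, $S_{ii}=|h_i|^2$, where $h_i$ is rational and has no zero or pole in the closed unit disc. Under the correspondence $y^i_{-k}\leftrightarrow e^{\ii k\theta}$, the functions $e^{\ii k\theta}/h_i$, $k\ge0$, give an orthonormal basis $(\epsilon^i_k)$ of $H_i$. These are the \emph{innovations} of agent $i$. In these bases, $P_i|_{H_j}$ is the Toeplitz operator
\[
C_{ij}=T(c_{ij}),\qquad c_{ij}=S_{ij}/(\overline{h_i}h_j).
\]
The block operator $C=(C_{ij})$ is the covariance of all the innovations. It satisfies $C_{ii}=1$ and $C\ge\kappa$ for some $\kappa>0$.

Let $\HH=\ell^2$ be the complexification of $H_1$. For $v\in\HH$ and a symmetric Hilbert--Schmidt matrix $\Sigma$, put
\[
I_1(v)=\sum_kv_k\epsilon^1_k,\qquad I_2(\Sigma)=\sum_{k,l}\Sigma_{kl}(\epsilon^1_k\epsilon^1_l-\delta_{kl}).
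\]
The component of $f\in L^2(\F_1)$ in the second Wiener chaos is written $I_2(\Sigma(f))$. We encode a Hilbert--Schmidt operator $K$ on $\HH$ by the random variable
\[
\enc(K)=I_2(K+K^T).
\]
Finally, $\mathcal T$ is the Toeplitz $C^*$-algebra on $\HH$, and $\mathcal K$ is the ideal of compact operators.

\section{APPROXIMATE EQUILIBRIUM EXISTENCE FOR BAYESIAN ECONOMIES}

\subsection{THE MODEL}

\begin{definition}
A \emph{Bayesian game} on a signal structure consists of nonempty compact metric action sets $X_i$ and Bochner integrable payoffs $u_i:\Omega\to C(X)$, where $X=\prod_iX_i$. A \emph{strategy} $x_i$ is an $\F_i$-measurable map into the probability measures on $X_i$. The agents randomize independently.
\end{definition}

Given a profile $x$, the conditional gain of agent $i$ from an action $a$ is
\[
g_i(x,a)=E_i\big[u_i(\cdot,a,x_{-i})-u_i(\cdot,x)\big].
\]
The conditional expectation is taken in $C(X_i)$, and the gain is extended linearly to mixed actions.

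\begin{definition}
The \emph{regret} of agent $i$ is $r_i(x)=E\max_ag_i(x,a)$. The profile $x$ is an \emph{$\varepsilon$-equilibrium} if $r_i(x)\le\varepsilon$ for all $i$.
\end{definition}

\begin{remark}\label{fuzzy}
A finite-action game defines an unconstrained Bayesian abstract fuzzy economy in the sense of \cite{P}: a mixed action $a$ belongs to the preferred set of agent $i$ with degree $\min\{1,g_i(x,a)^+\}$. A Bayesian fuzzy equilibrium at level $p\in(0,1]$ is a profile at which the $p$-cuts of these sets are almost surely empty. Such a profile is a $p$-equilibrium. Conversely, at an $\varepsilon$-equilibrium each $p$-cut is empty outside an event of probability at most $\varepsilon/p$.
\end{remark}

\subsection{EXISTENCE FOR REVERSIBLE SIGNALS}

\begin{theorem}\label{pos}
On a reversible signal structure, every Bayesian game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
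\end{theorem}

Cutting the histories at a distant date leaves a correlation of fixed size across the cut. We therefore fold the time axis and cut in frequency.

\begin{lemma}\label{qd}
If the structure is reversible, there are block diagonal orthogonal projections $Q_N$ of finite rank on $\bigoplus_iH_i$ such that $Q_N\to1$ strongly and $\|Q_NC-CQ_N\|_2\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the real Hilbert space of all $f\in L^2(\T;\mathbb C^n)$ with $f(-\theta)=\overline{f(\theta)}$. Let $p$ be the projection onto the nonnegative Fourier modes, and let $M$ be multiplication by $(c_{ij})$. Then $C=pM|_{p\mathcal L}$.

The cyclic products of $c$ are real, so we can choose the $\nu_i$ in (\ref{gauge}) for $c$ in place of $S$. Then $(Rf)_i=\nu_i\overline{f_i}$ is an orthogonal involution that commutes with $M$. Let $\mathcal L_+$ be its fixed space, and put
\[
V=2^{-1/2}(1+R):p\mathcal L\to\mathcal L_+ .
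\]
Write $\equiv$ for equality modulo finite rank. Multiplication by a rational function commutes with $p$ modulo finite rank. Hence $RpR\equiv1-p$, and
\[
V^*V\equiv1,\qquad VV^*\equiv1,\qquad VC\equiv MV.
\]

Choose smooth square roots $\nu_i^{1/2}$ on $[0,\pi]$. The substitution $f_i=\nu_i^{1/2}g_i$ identifies $\mathcal L_+$ with $L^2([0,\pi];\R^n)$, and turns $M$ into multiplication by a smooth real matrix. Let $Q'_N$ average over $N$ equal subintervals. Then $Q'_N\to1$ strongly. Its range has an orthonormal basis of $nN$ normalized indicators, and $(1-Q'_N)M$ maps each of them to a vector of norm $O(1/N)$. Thus $\|Q'_NM-MQ'_N\|_2^2=O(1/N)$.

The operator $Y_N=V^*(1-Q'_N)V$ is self-adjoint and block diagonal. It tends strongly to $0$, and $1-Y_N$ has finite rank. Since $\|(1-Q'_N)Z\|_2\to0$ for each $Z$ of finite rank, the relations above give
\[
\|Y_N^2-Y_N\|_2\to0,\qquad\|Y_NC-CY_N\|_2\to0.
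\]
Take for $Q_N$ the spectral projection of $Y_N$ for $(-\infty,1/2]$. Then $\|1-Q_N-Y_N\|_2\le2\|Y_N^2-Y_N\|_2$, which proves the lemma.
\end{proof}

\begin{lemma}\label{fin}
Let the structure be reversible, let $\eta>0$, and let $u$ be Bochner integrable and measurable for $\bigvee_i\F_i$. There are finite algebras $\G_i\subset\F_i$, with join $\G$, such that

(a) $E\|u-E[u\mid\G]\|\le\eta$;

(b) $\|E_ig-E[g\mid\G_i]\|_1\le\eta$ for every $i$ and every $\G$-measurable $g$ with $|g|\le1$.
\end{lemma}

\begin{proof}
We work on the space of innovation sequences and write $\mu$ for their law. Let $\mu_N$ be the centered Gaussian law with covariance
\[
C_N=Q_NCQ_N+(1-Q_N)C(1-Q_N)\ge\kappa.
\]
By Lemma \ref{qd} and Theorem \ref{tv}, $\|\mu-\mu_N\|\to0$ in total variation. Each agent has the same marginal under both laws. Her information consists of a finite-dimensional \emph{head}, given by the range of $Q_N$, and a \emph{tail}, given by its kernel. Under $\mu_N$, the family of heads is independent of the family of tails.

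Every innovation is an $L^2$ limit of linear functions of the heads. So for large $N$, $u$ is close in $L^1(\mu)$ to a function of the heads. Fix such an $N$ with $\|\mu-\mu_N\|<\eta/8$.

The heads have a density with respect to the product of their marginals. Choose a finite partition of the values of each head, generating $\G_i$. Replace the density by its average on each product cell, and keep the tails independent of the heads. Call the resulting law $\mu'$. By martingale convergence, fine enough partitions give (a) and $\|\mu-\mu'\|\le\eta/4$.

Under $\mu'$, the conditional expectation of $g$ given $\F_i$ has a $\G_i$-measurable version $g'$ with $|g'|\le1$. Testing $g-g'$ against $\F_i$-measurable functions bounded by $1$, we obtain $\|E_ig-g'\|_1\le2\|\mu-\mu'\|$. Conditioning on $\G_i$ gives the same bound for $E[g\mid\G_i]-g'$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
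Conditioning $u=(u_i)$ on $\bigvee_i\F_i$ does not change the regrets. Changing $u_i$ by $\eta$ in $L^1(\mu;C(X))$ changes $r_i$ by at most $2\eta$. We may therefore assume that $u$ is measurable for $\bigvee_i\F_i$, takes finitely many values, and is bounded by $1$. By uniform continuity, there are finite sets $X'_i\subset X_i$ such that restricting deviations to $X'_i$ lowers the regret by at most $\varepsilon/2$.

Apply Lemma \ref{fin}. By Nash's theorem, the finite game with information $\G_i$, actions $X'_i$ and payoffs $\bar u=E[u\mid\G]$ has an equilibrium $x$. For $a\in X'_i$, the function $g=\bar u_i(\cdot,a,x_{-i})-\bar u_i(\cdot,x)$ is $\G$-measurable and satisfies $|g|\le2$ and $E[g\mid\G_i]\le0$. Hence $E(E_ig)^+\le2\eta$. It follows that
\[
r_i(x)\le\varepsilon/2+2\eta+2\eta|X'_i|,
\]
which is at most $\varepsilon$ for small $\eta$.
\end{proof}

\subsection{NONEXISTENCE FOR IRREVERSIBLE SIGNALS}

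For three of the agents, numbered $1,2,3$, define
\[
\alpha=\frac{|S_{12}|^2}{S_{11}S_{22}},\qquad
\beta=\frac{|S_{13}|^2}{S_{11}S_{33}},\qquad
w=\frac{S_{12}S_{23}S_{31}}{S_{11}S_{22}S_{33}}.
\]
If $w\not\equiv0$, then $\nu=w/\overline w$ extends to a rational function of modulus one, and $\nu(-\theta)=1/\nu(\theta)$.

\begin{theorem}\label{neg}
Suppose that a signal structure satisfies the following conditions:

A.1) $w\not\equiv0$ and $\nu$ is not constant;

A.2) $\alpha$ attains its maximum on $[0,\pi]$ at a single point $\theta_*$;

A.3) if $0<\theta_*<\pi$, then $w\ne0$, $\nu^2\ne1$, $\nu'\ne0$ and $(|w|/\alpha)'\ne0$ at $\theta_*$.

\noindent Then there are finite-dimensional cubes $X_1,X_2,X_3$, a finite vector $y$ of signals of agent $1$, and Lipschitz maps $\phi_i(y,\cdot):X_{-i}\to X_i$, jointly Lipschitz in all their arguments, with these properties:

(i) the infimum of $\sum_i\|x_i-E_i\phi_i(y,x_{-i})\|_2$ over all $\F_i$-measurable $x_i:\Omega\to X_i$ is positive;

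(ii) for some $\varepsilon>0$, the game with payoffs $u_i=-|a_i-\phi_i(y,a_{-i})|^2$ has no $\varepsilon$-equilibrium, and neither has its restriction to sufficiently fine finite grids in the $X_i$.

\noindent Any other agents are given a single action.
\end{theorem}

In example (\ref{ex}), $S_{12}=1+e^{\ii\theta}$, $S_{23}=S_{31}=1$, and the $S_{ii}$ are constant. Thus $\nu=e^{\ii\theta}$ and $\theta_*=0$, and the theorem applies.

The proof uses four lemmas. The first constructs a map without approximate fixed points from an operator of index one. The other three show that the agents can compute this map.

\subsubsection*{A map without approximate fixed points}

Let $\mathcal N$ be a complex Hilbert space with a unit vector $e$ and operators $F,\chi$ such that
\begin{equation}\label{data}
FF^*=1,\quad F^*F=1-ee^*,\quad0\le\chi\le1,\quad(1-\chi)(1-F)=(1-F)(1-\chi)=0.
\end{equation}
In particular, $Fe=0$ and $\chi e=e$. Let $\mathcal D$ be the set of triples $(K,h,\tau)$, where $K$ is a self-adjoint operator on $\mathcal N^2$ with $\|K\|_2\le1$, $h\in[-1,1]$ and $\tau\in[0,3]$. We give $\mathcal D$ the Hilbert norm of the product.

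Let $t,s,r$ be the projections onto $[0,1]$ of $\tau,\tau-1,\tau-2$. Put $v_0=(e,0)$, $P_0=v_0v_0^*$ and $F_t=1-t+tF$. Let $\chi$ act diagonally on $\mathcal N^2$, and define
\[
L=\begin{pmatrix}h&F_t^*\\F_t&-h\end{pmatrix},\qquad R=\chi(1-s+sP_0),\qquad N=Re^{\ii L},\qquad\lambda=\tr(KLK).
\]
Since $L^2=h^2+\diag(F_t^*F_t,F_tF_t^*)$, we have
\begin{equation}\label{L}
h^2\le L^2\le2,\qquad(1-\chi)L^2=(1+h^2)(1-\chi).
\end{equation}
If $\tau=0$, then $L^2=1+h^2$. If $\tau\ge1$, then $Lv_0=hv_0$ and $L^2=1+h^2-P_0$. In all cases $0\le R\le1$ and $R$ commutes with $L$. Thus $N$ is normal.

Fix a continuous $\psi:\R\to[0,1]$ which is $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Fix also a continuous $\varphi:\R^2\to[0,3]$ such that
\[
\varphi(\lambda,m)=3\ \text{ if }|\lambda|\ge\tfrac12\text{ or }m\le0.9,\qquad\varphi(\lambda,1)=0\ \text{ if }|\lambda|\le\tfrac14.
\]
Define
\[
\Psi(K,h,\tau)=\Big((1-r)N\psi(K)N^*+rP_0,\ \ \proj_{[-1,1]}(-4\lambda),\ \ \varphi(\lambda,\|K\|_2)\Big).
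\]

At most one eigenvalue of $K$ exceeds $0.8$, and $R=P_0$ when $r>0$. So the first component of $\Psi$ is a positive contraction of rank at most one, and $\Psi$ maps $\mathcal D$ into itself. Approximating $\psi(x)/x$ by polynomials on $[-1,1]$, we see that $\psi(K)$ is a uniform limit, in $\|\cdot\|_2$, of polynomials in $K$ without constant term. In particular, $\Psi$ has a modulus of continuity that does not depend on the data (\ref{data}).

\begin{lemma}\label{top}
There is $\varepsilon_0>0$, independent of the data (\ref{data}), such that $\|\Psi(q)-q\|\ge\varepsilon_0$ for all $q\in\mathcal D$.
\end{lemma}

\begin{proof}
Suppose first that $(K,h,\tau)$ is a fixed point. If $\tau=3$, then $K=P_0$ and $\lambda=h$. The second equation gives $\lambda=0$, and the third gives $\tau=0$, a contradiction.

Hence $\tau<3$. By the third equation, $|\lambda|<1/2$ and $K=mvv^*$, where $v$ is a unit vector and $m>0.9$. Thus $\psi(K)=vv^*$. We claim that
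\begin{equation}\label{claim}
m=1,\qquad Lv=\lambda v.
\end{equation}

If $\tau\ge2$, the first equation gives $vv^*=P_0$ and $m=1$, so (\ref{claim}) holds. If $\tau\le2$, it says that $v$ is an eigenvector of $N$ with an eigenvalue of modulus $\sqrt m$. By normality, $Rv=\sqrt m\,v$, and $v$ is an eigenvector of $e^{\ii L}$. Since $\|L\|<\pi$, we get $Lv=\ell v$, where $|\ell|=|\lambda|/m^2<1$. Now (\ref{L}) gives $\chi v=v$. For $\tau\le1$, this means that $Rv=v$. For $\tau\ge1$, the identity $L^2=1+h^2-P_0$ forces $vv^*=P_0$, and again $Rv=v$. This proves (\ref{claim}).

By (\ref{L}) and (\ref{claim}), $|h|\le|\lambda|<1/2$. The second equation then gives $|\lambda|<1/4$, and the third gives $\tau=0$. But in that case $L^2\ge1$, contrary to (\ref{claim}). So there is no fixed point, whatever the data.

If the lemma failed, there would be a sequence of data and of points $(K_k,h_k,\tau_k)$ with displacement tending to zero. By uniform continuity, we may replace each point by its image, so that $K_k=m_kv_kv_k^*$ with $v_k$ a unit vector. The Hilbert space ultraproduct of the data again satisfies (\ref{data}). Let $v=(v_k)$, and let $m,h,\tau$ be the limits of the scalars. The displacement of $(mvv^*,h,\tau)$ depends continuously on these scalars and on the inner products among $v,v_0,Lv,Nv$. It is therefore zero, a contradiction.
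\end{proof}

\subsubsection*{The choice of a frequency}

We assume A.1)--A.3) for the rest of this subsection. Put $b=\max\alpha$, so that $0<b<1$. Put $\gamma=(\alpha,w):\T\to\R\times\mathbb C$, and multiply the values of $\gamma$ coordinatewise.

\begin{lemma}\label{freq}
There are $\theta_0\in(0,\pi)$ with $w(\theta_0)\notin\R$ and a closed interval $J\subset(0,\pi)$, with $\theta_0$ in its interior, such that $\alpha^2>b^3$ on $J$. Moreover, for $\theta,\theta'\in J$ and $\vartheta,\vartheta'\in\T$:

(a) $\gamma(\vartheta)\gamma(\vartheta')=\gamma(\theta)\gamma(-\theta')$ implies $\{\vartheta,\vartheta'\}=\{\theta,-\theta'\}$;

(b) $\gamma(\vartheta)\ne\gamma(\theta)\gamma(-\theta')$.
\end{lemma}

\begin{proof}
The functions $\alpha$ and $\nu$ are analytic and nonconstant, and $w$ is real at only finitely many points. Excluding finitely many values, we can choose $\theta_0$ arbitrarily close to $\theta_*$ so that
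\[
w(\theta_0)\notin\R,\quad\alpha'(\theta_0)\ne0,\quad\nu'(\theta_0)\ne0,\quad\alpha(\theta_0)^2\notin\{\alpha(\vartheta):w(\vartheta)\in\R\}.
\]
Then $\alpha(\theta_0)^2>b^3$, and (b) holds for $\theta=\theta'=\theta_0$.

Suppose that $\gamma(\vartheta)\gamma(\vartheta')=(\alpha(\theta_0)^2,|w(\theta_0)|^2)$. By A.2), each of $\vartheta,\vartheta'$ is close to $\theta_*$ or to $-\theta_*$. Also $\nu(\vartheta)=\nu(-\vartheta')$.

If $\theta_*\in\{0,\pi\}$, the argument of $\nu/\nu(\theta_*)$ is a nonzero analytic function which is odd about $\theta_*$. So $\nu$ is injective near $\theta_*$, and $\vartheta'=-\vartheta$. Then $\alpha(\vartheta)=\alpha(\theta_0)$. As $\alpha$ is even and strictly monotone on each side of $\theta_*$, we get $\vartheta=\pm\theta_0$.

If $0<\theta_*<\pi$, the condition $\nu(\theta_*)^2\ne1$ allows us to assume that both $\vartheta$ and $-\vartheta'$ are close to $\theta_*$. Then $\nu'(\theta_*)\ne0$ gives $\vartheta'=-\vartheta$, and $(|w|/\alpha)'(\theta_*)\ne0$ gives $\vartheta=\theta_0$.

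Thus (a) holds for $\theta=\theta'=\theta_0$. The map
\[
(\theta,\theta')\mapsto\big(\log\alpha(\theta)+\log\alpha(\theta'),\ \arg\nu(\theta)-\arg\nu(\theta')\big)
\]
has a nonzero Jacobian at $(\theta_0,\theta_0)$. Hence $\gamma(\theta)\gamma(-\theta')$ is injective near this point. By the compactness of $\T^2$, all the assertions hold for a small enough $J$.
\end{proof}

Taking $\theta'=\theta$ and $\vartheta'=-\theta$ in (a), we see that $\gamma$ distinguishes each point of $J$ from all other points of $\T$. By conjugation, the same holds for $-J$.

\subsubsection*{What the agents can compute}

Fix $M>0$, to be chosen later. Let $\mathcal X$ be the set of $\F_1$-measurable maps $z:\Omega\to[-M,M]^{10}$. A \emph{circuit} is a map $\mathcal X\to L^\infty(\F_1)$ obtained from the coordinates of $z$ by finitely many operations of the following kinds:

1. applying a bounded Lipschitz function to earlier results and to finitely many signals of agent $1$;

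2. forming $E_1E_2E_3f$, $E_1E_3E_2f$ or $E_1[(E_2f)(E_3f')]$ from earlier results $f,f'$.

\noindent Taking $f'=1$ gives $E_1E_2f$. Every circuit is bounded in $L^\infty$, so sums and products of circuits are circuits.

Let $\mathfrak C$ be the space of maps $\mathcal X\to L^2(\F_1)$ whose real and imaginary parts are $L^2$ limits of circuits, uniformly in $z$. If $f,f'\in\mathfrak C$ take their values in the second chaos, then
\begin{equation}\label{prod}
ff'\in\mathfrak C,\qquad E_1[(E_2f)(E_3f')]\in\mathfrak C.
\end{equation}
Indeed, such maps are bounded in $L^8$ by Theorem \ref{chaos}. Truncating approximating circuits at a high level, we obtain circuits that approximate them uniformly in $L^4$.

Let $\mathfrak A$ be the set of bounded linear operators $Y$ on $L^2(\F_1)$ with $Y\mathfrak C\subset\mathfrak C$. It is a norm closed algebra. Consider the following operators on $\HH$, all of which have real matrices:
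\[
A=P_1P_2P_1,\qquad B=P_1P_3P_1,\qquad W=P_1P_2P_3P_1.
\]
They belong to $\mathcal T$ and have the symbols $\alpha,\beta,w$. Moreover, $A\ge0$ and $\|A\|=\|T(c_{12})\|^2=b$.

Write $\Gamma(Y)$ for the operator that acts as $Y^{\otimes k}$ on the $k$-th chaos. By Theorem \ref{chaos},
\[
\Gamma(A)=E_1E_2,\qquad\Gamma(W)=E_1E_2E_3,\qquad\Gamma(W^*)=E_1E_3E_2.
\]
So $\mathfrak A$ contains the unital $C^*$-algebra generated by these operators. In particular, it contains the expectation $E=\lim_k\Gamma(A)^k$. It also contains multiplication by bounded Lipschitz functions of finitely many signals of agent $1$. Such functions are dense in $L^2(\F_1)$, so $\mathfrak A$ contains all compact operators.

\begin{lemma}\label{lin}
If $a,a'\in\mathcal T$ have symbols supported in $J$, then the operator $Z_{a,a'}f=\enc(a\Sigma(f)a')$ belongs to $\mathfrak A$.
\end{lemma}

\begin{proof}
Let $\mathcal T_0=C^*(1,A,W)+\mathcal K$. It consists of the elements of $\mathcal T$ whose symbol factors through $\gamma$. Let $\mathcal I\subset\mathcal T_0$ be the ideal of those elements whose symbol vanishes on $\{\alpha\le b^2\}$. Transposition reflects the symbol, so Lemma \ref{freq} shows that $a$ and $a''=(a')^T$ belong to $\mathcal I$. The operator $Z_{a,a'}$ acts as $a\otimes a''+a''\otimes a$ on the second chaos, and as zero on the others.

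\emph{Step 1.} For $x\in\mathcal I$, let $[x]$ act as $x$ on the first chaos and as zero on the others. We show that $[x]\in\mathfrak A$. The ideal $\mathcal I$ is the closed span of $\mathcal K$ and of the operators $Yg(A)$, where $Y$ is a word in $A,W,W^*$ and $g$ is continuous and vanishes on $[0,b^2]\cup\{1\}$. Since $\|A^{\otimes k}\|\le b^2$ for $k\ge2$, we have $[Yg(A)]=\Gamma(Y)g(\Gamma(A))\in\mathfrak A$.

\emph{Step 2.} Let $x\in\mathcal I$ and $v,v'\in\HH$. The operator
\[
f\mapsto I_1(v')\,[x]\big(I_1(v)f\big)
\]
is bounded and belongs to $\mathfrak A$. To see this, approximate $I_1(v)$ and $I_1(v')$ in $L^4$ by bounded Lipschitz functions of finitely many signals. The operators converge in norm, because the $L^2$ and $L^4$ norms are equivalent on the first chaos. By the product formulas in Theorem \ref{chaos}, this operator equals, up to finite rank, $k\otimes x+x\otimes k$ on the second chaos, with $k=v'v^T$, and zero on the others. Taking limits of sums, we conclude that every flip-invariant element of
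\[
\mathcal I'=\mathcal K\otimes\mathcal I+\mathcal I\otimes\mathcal K,
\]
acting on the second chaos alone, belongs to $\mathfrak A$.

\emph{Step 3.} Define a function on the disjoint union $\T\sqcup\T^2$ to be zero on $\T$ and to be the symbol of $a\otimes a''+a''\otimes a$ on $\T^2$. By Lemma \ref{freq}, it is constant on the fibers of the map given by $\gamma(\vartheta)$ on $\T$ and by $\gamma(\vartheta)\gamma(\vartheta')$ on $\T^2$.

Consider the unital $C^*$-algebra generated by $\bigoplus_kA^{\otimes k}$ and $\bigoplus_kW^{\otimes k}$. Taking the symbols of the components $k=1,2$ is a $*$-homomorphism into $C(\T\sqcup\T^2)$, so its range is closed. By the Stone--Weierstrass theorem, our function is the image of an element $Y=\bigoplus_kY_k$. The restriction of $Y$ to symmetric tensors belongs to $\mathfrak A$.

Choose a continuous $g$ that vanishes on $[0,b^3]\cup\{1\}$ and equals $1$ on $\alpha(J)\alpha(J)$. The operator $Yg(\Gamma(A))\in\mathfrak A$ vanishes on every chaos except the first and the second. On the first it has symbol zero, so it is compact.

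On the second it is the restriction of $Y_2\,g(A\otimes A)$. The function $g(pq)$ on $[0,b]^2$ vanishes if $p\le b^2$ or $q\le b^2$. Hence $Y_2\,g(A\otimes A)\in\mathcal I\otimes\mathcal I$. Its difference from $a\otimes a''+a''\otimes a$ is flip-invariant and has symbol zero, so it lies in $\mathcal I'$ by Theorem \ref{toep}. Step 2 completes the proof.
\end{proof}

\begin{lemma}\label{circ}
For a suitable $M$, there is a map $\Phi_0:\mathcal X\to\mathcal X$ whose coordinates are circuits and which satisfies
\[
\inf_{z\in\mathcal X}\|z-E_1E_2\Phi_0(z)\|_2>0.
\]
\end{lemma}

\begin{proof}
Write $\alpha_0,\beta_0,w_0$ for the values at $\theta_0$. None of them is zero.

\emph{Step 1: an operator of index one.} Put
\[
\Delta=(A-\alpha_0)^2+(B-\beta_0)^2+(\operatorname{Re}W-\operatorname{Re}w_0)^2+(\operatorname{Im}W-\operatorname{Im}w_0)^2,
\]
where $\operatorname{Re}W=(W+W^*)/2$ and $\operatorname{Im}W=(W-W^*)/2\ii$. The symbol of $\Delta$ vanishes only at $\theta_0$.

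For a small $\delta>0$, let $\HH_j$ be the spectral subspace of $\Delta$ for $[0,j\delta^2]$. Let $\chi_j$ be a continuous function of $\Delta$, with values in $[0,1]$, which equals $1$ on $[0,j\delta^2]$ and vanishes beyond $(j+1)\delta^2$. For $j\le3$ and small $\delta$, the symbol of $\chi_j$ is supported in $J$.

Choose a continuous function $\zeta$ on $\T$, of modulus one and winding number $-1$, which equals $1$ wherever the symbol of $\Delta$ is at least $\delta^2/2$. Let $g$ be continuous, equal to $1$ on $[0,\delta^2/2]$ and to $0$ beyond $\delta^2$. The operator
\[
1+g(\Delta)(T(\zeta)-1)g(\Delta)
\]
has symbol $\zeta$. It is therefore unitary modulo $\mathcal K$ and has index one. It is reduced by $\HH_1$ and is the identity on $\HH_1^\perp$.

On $\HH_1$, replace this operator by its polar part, and add a partial isometry from a hyperplane of its kernel onto its cokernel. Both changes are compact. We obtain $F\in\mathcal T$ and $e\in\HH_1$ such that (\ref{data}) holds with $\mathcal N=\HH_3$ and $\chi=\chi_1$. Let $\Psi$ be the corresponding map.

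\emph{Step 2: operator algebra.} The constants in $O(\delta)$ below do not depend on $\delta$. On $\HH_4$, the operators $A,B,W$ act as $\alpha_0,\beta_0,w_0$, up to $O(\delta)$ in norm. On the conjugate space $\overline{\HH_4}$ they act in the same sense as $\alpha_0,\beta_0,\overline{w_0}$. The self-adjoint operator $\operatorname{Im}W$ acts on these two spaces as $\operatorname{Im}w_0\neq0$ and as $-\operatorname{Im}w_0$, again up to $O(\delta)$. Hence the two spaces are orthogonal up to $O(\delta)$.

Let $K,K'$ be Hilbert--Schmidt operators on $\HH_3$ of bounded norm, extended by zero. Their transposes live on $\overline{\HH_3}$. So the products $KK'^T$, $K'^TK$ and $\chi_jK^T$ $(j\le3)$ are $O(\delta)$. For $a,a'\in\{1,F,F^*,\chi_1\}$, it follows that
\begin{align}
Z_{a\chi_3,\chi_3a'}\,\enc(K)&=\enc(aKa')+O(\delta),\label{o1}\\
\tfrac14E\big[\enc(K)\overline{\enc(K')}\big]&=\tr(KK'^*)+O(\delta).\label{o2}
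\end{align}
Also $\overline{\enc(K)}=\enc(K^*)$.

To multiply operators, put $Z=Z_{\chi_3,\chi_3}$ and
\[
m_0(f,f')=Z\big[(Zf)(Zf')\big],\qquad m_1(f,f')=ZE_1\big[(E_2Zf)(E_3Zf')\big].
\]
These bilinear maps on $L^2$ are bounded uniformly in $\delta$. They preserve $\mathfrak C$, by Lemma \ref{lin} and (\ref{prod}).

Put $\Sigma=K+K^T$ and $\Sigma'=K'+K'^T$. By Theorem \ref{chaos}, the second chaos component of $I_2(\Sigma)I_2(\Sigma')$ is $2\,\enc(\Sigma\Sigma')$. That of $E_1[E_2I_2(\Sigma)\cdot E_3I_2(\Sigma')]$ is
\[
2\,\enc(P_1P_2\Sigma P_2P_3\Sigma'P_3P_1)=2\,\enc(A\Sigma W\Sigma'B).
\]
Therefore, for $f=\enc(K)$ and $f'=\enc(K')$,
\begin{align*}
m_0(f,f')&=2\,\enc(KK'+K'K)+O(\delta),\\
m_1(f,f')&=2\alpha_0\beta_0\,\enc(w_0KK'+\overline{w_0}K'K)+O(\delta).
\end{align*}
Since $w_0$ is not real, we can separate the two orders of multiplication:
\begin{equation}\label{o3}
\frac{m_1(f,f')/(\alpha_0\beta_0)-\overline{w_0}\,m_0(f,f')}{2(w_0-\overline{w_0})}=\enc(KK')+O(\delta).
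\end{equation}

Now consider families, indexed by $\delta$, of maps from $\mathcal X$ to the scalars or to the Hilbert--Schmidt operators on $\HH_3$, bounded uniformly in $z$ and $\delta$. Call such a family \emph{computable} if the distance of its encoding from $\mathfrak C$ tends to zero with $\delta$. A scalar is encoded as a constant random variable.

The operations in (\ref{o1})--(\ref{o3}) preserve $\mathfrak C$ and are bounded uniformly in $\delta$. So is the operation $(f,f')\mapsto E[f]f'$. Hence the computable families are closed under sums, products, adjoints, traces of products, and multiplication on either side by $F,F^*,\chi_1$. They are also closed under limits that are uniform in $z$ and $\delta$, and thus under continuous functions of scalars. The constant map $ee^*$ is computable.

\emph{Step 3: the circuit.} Regard $z\in L^2(\F_1;\R^{10})$ as a complex $2\times2$ matrix $(f_{jk})$ and two real variables $z_9,z_{10}$. Define
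\[
\dec(z)=\proj_{\mathcal D}\Big(\big(\chi_2\Sigma(f_{jk})\chi_2\big)_{jk},\ Ez_9,\ Ez_{10}\Big).
\]
This map is $1$-Lipschitz. The projection takes the self-adjoint part of the matrix, divides it by the larger of $1$ and its norm, and truncates the scalars. So the entries of $\dec$ are computable, by Lemma \ref{lin} and Step 2.

Put $(K',h',\tau')=\Psi(\dec(z))$. Its entries are also computable, because $ee^*=1-F^*F$ and the polynomial approximations of $\psi(K)$ and $e^{\ii L}$ are uniform in $\delta$. Define
\[
\Phi(z)=\Big(\big(\alpha_0^{-2}\enc(K'_{jk})\big)_{jk},\ h',\ \tau'\Big).
\]
The entries of $K'$ live on $\HH_2$, and $E_1E_2\,\enc(K'_{jk})=\enc(AK'_{jk}A)$. Hence
\[
\dec(E_1E_2\Phi(z))=\Psi(\dec(z))+O(\delta).
\]
Lemma \ref{top} now gives $\|z-E_1E_2\Phi(z)\|_2\ge\varepsilon_0-O(\delta)$ for all $z$.

The values of $\Phi$ are bounded in $L^4$, independently of $z$, $\delta$ and $M$. Choose $M$ so that projecting them onto $[-M,M]^{10}$ changes them by at most $\varepsilon_0/4$ in $L^2$. Then choose $\delta$ so that the term $O(\delta)$ is below $\varepsilon_0/4$ and $\Phi|_{\mathcal X}$ is within $\varepsilon_0/4$ of a vector of circuits. Let $\Phi_0$ be the projection of this vector onto the cube. The infimum in the lemma is then at least $\varepsilon_0/4$.
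\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
(i) Introduce one variable for each conditional expectation that occurs in the circuits $\Phi_0$, and give it to the agent whose expectation it is. Give the ten variables $z$ to agent $1$. Give ten further variables $z'$ to agent $2$, and add the equations
\[
z'=E_2\Phi_0,\qquad z=E_1z'.
\]
Here $\Phi_0$, like every intermediate result, is written as a bounded Lipschitz function of the variables of agent $1$ and of a finite vector $y$ of her signals.

By the form of the allowed operations, each variable of agent $i$ is required to equal the $E_i$-expectation of a bounded Lipschitz function of $y$ and of the variables of the \emph{other} agents. Restrict $z$ and $z'$ to $[-M,M]^{10}$, and restrict the remaining variables, in their order of appearance, to intervals that contain the values of these functions. After rescaling, the boxes so obtained are cubes $X_i$. We get a system $x_i=E_i\phi_i(y,x_{-i})$ of the required form.

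Given $z$, the other variables are determined one after another by maps that are Lipschitz in $L^2$. Therefore
\[
\|z-E_1E_2\Phi_0(z)\|_2\le\mathrm{const}\cdot\sum_i\|x_i-E_i\phi_i(y,x_{-i})\|_2,
\]
and Lemma \ref{circ} gives (i).

(ii) Let the action sets be closed sets $X'_i\subset X_i$ such that every point of $X_i$ is within distance $\eta\ge0$ of $X'_i$. Take any strategy profile, and let $a_i$ be the realized actions. Put $x_i=E[\phi_i(y,a_{-i})\mid\F_i]$, where the expectation includes the private randomizations. Since the loss is quadratic,
\[
r_i=E|a_i-x_i|^2-E\operatorname{dist}(x_i,X'_i)^2\ge E|a_i-x_i|^2-\eta^2.
\]
On the other hand, $\|x_i-E_i\phi_i(y,x_{-i})\|_2\le\mathrm{const}\cdot\|a-x\|_2$. By (i), $\|a-x\|_2\ge c$ for a constant $c>0$ that depends neither on the profile nor on $\eta$. Thus $\sum_ir_i\ge c^2-3\eta^2$, which proves (ii).
\end{proof}

\subsection{THE DICHOTOMY}

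If independent private moving averages of order one are added to the signals, $S$ is replaced by
\[
S^{\sigma,\rho}=S+\diag(\sigma_i+\rho_i\cos\theta),\qquad|\rho_i|<\sigma_i.
\]
We call $(\sigma,\rho)\in\R^{2n}$ a \emph{private noise}.

\begin{theorem}\label{dich}
(i) Let $S$ be a signal structure with $S_{ij}(0)\ne0$ for all $i\ne j$. The following are equivalent:

(a) $S$ is reversible;

(b) every triple product $S_{ij}S_{jk}S_{ki}$ is real-valued;

(c) for every private noise, every Bayesian game on $S^{\sigma,\rho}$ has $\varepsilon$-equilibria for all $\varepsilon>0$;

(d) for a set of private noises of positive Lebesgue measure, every finite-action Bayesian game on $S^{\sigma,\rho}$ has $\varepsilon$-equilibria for all $\varepsilon>0$.

\noindent(ii) Let $n\ge3$ and $q\ge1$. Lebesgue almost every positive definite spectral density of an $n$-dimensional moving average of order $q$ satisfies A.1)--A.3).
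\end{theorem}

\begin{proof}
We first show that if $S$ satisfies A.1), then $S^{\sigma,\rho}$ satisfies A.1)--A.3) for almost every $(\sigma,\rho)\in\R^{2n}$ for which it is positive definite.

The function $\nu$ does not depend on $(\sigma,\rho)$. The function
\[
\frac{|w|}{\alpha}=\frac{|S_{23}||S_{31}|}{|S_{12}|\,(S_{33}+\sigma_3+\rho_3\cos\theta)}
\]
is nonconstant for all $(\sigma_3,\rho_3)$ outside a line. Fix such a pair, and fix all the other parameters except $(\sigma_1,\rho_1)$. The points of $(0,\pi)$ at which one of the four conditions in A.3) fails then form a finite set $\Theta$, which does not depend on $(\sigma_1,\rho_1)$.

Where $S_{12}\ne0$, we have
\[
1/\alpha(\theta)=g(\theta)\,(S_{11}(\theta)+\sigma_1+\rho_1\cos\theta)
\]
with a fixed function $g>0$. The minimum over $\theta$ is concave in $(\sigma_1,\rho_1)$, and so it is differentiable almost everywhere. Each minimizer gives the supergradient $(g(\theta),g(\theta)\cos\theta)$. Hence the minimizer in $[0,\pi]$ is unique at every point of differentiability. This is A.2).

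For a fixed $\theta\in\Theta$ with $S_{12}(\theta)\ne0$, the equation $(1/\alpha)'(\theta)=0$ is affine in $(\sigma_1,\rho_1)$. Its coefficients $g'$ and $g'\cos\theta-g\sin\theta$ do not both vanish. So $\theta_*\notin\Theta$ outside finitely many lines, and A.3) follows.

(i) Private noise does not affect reversibility, so (a) implies (c) by Theorem \ref{pos}. Clearly (c) implies (d). Suppose that (b) fails, say for the agents $1,2,3$. Then $\nu\not\equiv1$, while $\nu(0)=1$ because $w(0)$ is real and nonzero. Thus A.1) holds, and (d) fails by the first part of the proof and Theorem \ref{neg}. Finally, if (b) holds, then $\nu_i=S_{i1}/\overline{S_{i1}}$ satisfies (\ref{gauge}), which gives (a).

(ii) These densities form an open subset of a space of trigonometric polynomials. Those for which $w(0)=0$ or $w$ is real-valued lie in an algebraic subset. This subset is proper, as example (\ref{ex}) shows, and A.1) holds outside it. The first part of the proof and Fubini's theorem give the assertion.
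\end{proof}

By Remark \ref{fuzzy}, we obtain the following consequence for fuzzy economies.

\begin{corollary}
Under A.1)--A.3), there is a finite-action game whose Bayesian abstract fuzzy economy has no Bayesian fuzzy equilibrium at any sufficiently small level. On a reversible structure, for every finite-action game and every level, the equilibrium conditions can be met outside an event of arbitrarily small probability.
\end{corollary}

\begin{remark}
Theorem \ref{pos} asserts only approximate equilibria. We have not classified the exceptional irreversible structures that violate A.1)--A.3) for every choice of three agents. Nor have we treated vector-valued private signals.
\end{remark}

\section{RANDOM QUASI-VARIATIONAL INEQUALITIES}

For each agent $i$, suppose that we are given:

1. a nonempty compact convex set $X_i\subset\R^{d_i}$;

2. bounded maps $G_i:\Omega\times X\to\R^{d_i}$ and $g_i:\Omega\times X\to\R^m$, measurable in $\omega$ and continuous in $x$;

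3. a continuous correspondence $D_i:\R^m\to2^{X_i}$ with nonempty compact convex values.

\noindent The random quasi-variational inequality asks for $\F_i$-measurable maps $x_i$ such that, almost surely,
\[
x_i\in D_i(E_ig_i(\cdot,x)),\qquad\langle E_iG_i(\cdot,x),\,x_i-v\rangle\le0\quad\text{for all }v\in D_i(E_ig_i(\cdot,x)).
\]
Its solutions are exactly the zeros of the residual
\[
\operatorname{res}(x)=\sum_i\big\|x_i-\proj_{D_i(E_ig_i(\cdot,x))}\big(x_i-E_iG_i(\cdot,x)\big)\big\|_1 .
\]

\begin{theorem}
(i) On a reversible signal structure, $\inf\operatorname{res}=0$ for every such problem.

(ii) Under A.1)--A.3), there is a problem with $\inf\operatorname{res}>0$ in which $D_i\equiv X_i$, and each $G_i$ is Lipschitz in $x$ and strongly monotone in $x_i$.
\end{theorem}

\begin{proof}
(i) We may condition the data $u=(G_i,g_i)_i$ on $\bigvee_i\F_i$. Apply Lemma \ref{fin}, and put $(\bar G_i,\bar g_i)_i=E[u\mid\G]$. By Berge's maximum theorem, $(v,q)\mapsto\proj_{D_i(q)}v$ is continuous, and so it is uniformly continuous on bounded sets. By Brouwer's theorem, the problem with information $\G_i$ and data $(\bar G_i,\bar g_i)$ has a solution $x$.

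The functions $\bar G_i(\cdot,x)$ and $\bar g_i(\cdot,x)$ are bounded and $\G$-measurable. By Lemma \ref{fin}, their conditional expectations given $\G_i$ differ from $E_iG_i(\cdot,x)$ and $E_ig_i(\cdot,x)$ by $O(\eta)$ in $L^1$. Hence $\operatorname{res}(x)\to0$ as $\eta\to0$.

(ii) Take $G_i=x_i-\phi_i(y,x_{-i})$, with $\phi_i$ from Theorem \ref{neg}. Then
\[
\operatorname{res}(x)=\sum_i\|x_i-E_i\phi_i(y,x_{-i})\|_1 .
\]
These differences are uniformly bounded, so the positive lower bound in $L^2$ gives one in $L^1$.
\end{proof}

The choice $D_i\equiv X_i$ and $G_i=x_i-\phi_i$ gives a random fixed point theorem.

\begin{corollary}
Let $\phi_i:\Omega\times X\to X_i$ be measurable in $\omega$ and continuous in $x$. On a reversible signal structure, the system $x_i=E_i\phi_i(\cdot,x)$ can be solved with an arbitrarily small error in $L^1$. Under A.1)--A.3), this fails for some Lipschitz maps $\phi_i$.
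\end{corollary}

\section{APPENDIX}

We state here the standard facts used in the proofs.

\begin{theorem}[Wiener chaos; {\cite[Chapters 2--5]{J}}]\label{chaos}
The $L^2$ space generated by a Gaussian Hilbert space is the orthogonal sum of its chaoses, and the $k$-th chaos is identified with the symmetric $k$-th tensor power. Conditioning on a closed subspace with projection $P$ acts on this chaos as $P^{\otimes k}$. On each chaos, the $L^p$ norms with $p<\infty$ are equivalent. Moreover,
\[
E\big[I_2(\Sigma)\overline{I_2(\Sigma')}\big]=2\tr(\Sigma\Sigma'^*),\qquad I_1(v)I_1(v')=\tfrac12I_2(vv'^T+v'v^T)+v^Tv'.
\]
The first chaos component of $I_1(v)f$ is $I_1(E[f]v+2\Sigma(f)v)$. The second chaos component of $I_2(\Sigma)I_2(\Sigma')$ is $2I_2(\Sigma\Sigma'+\Sigma'\Sigma)$.
\end{theorem}

\begin{theorem}[Toeplitz operators; {\cite[Chapter 7]{Do}, \cite[Chapters 3 and 6]{M}}]\label{toep}
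For $g\in C(\T)$, let $T(g)$ be the operator with matrix $(\hat g(k-l))_{k,l\ge0}$. Then $\|T(g)\|=\max|g|$. The operators $T(g)+k$, with $k\in\mathcal K$, form a $C^*$-algebra $\mathcal T$. The symbol map $T(g)+k\mapsto g$ is a $*$-homomorphism with kernel $\mathcal K$. An element whose symbol has no zero is Fredholm, and its index is minus the winding number of the symbol. If $\mathcal K\subset\mathcal I\subset\mathcal T$ is a $C^*$-algebra, then $\mathcal I$ is nuclear, and the kernel of the symbol map $\mathcal I\otimes\mathcal I\to C(\T^2)$ is $\mathcal K\otimes\mathcal I+\mathcal I\otimes\mathcal K$.
\end{theorem}

\begin{theorem}[Distance between Gaussian laws]\label{tv}
Let $\mu,\mu'$ be the laws of centered Gaussian sequences with bounded covariance operators $C,C'\ge\kappa>0$. Then $\|\mu-\mu'\|\le\kappa^{-1}\|C-C'\|_2$, where $\|\cdot\|$ is the total variation norm.
\end{theorem}

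In finite dimension, twice the sum of the two relative entropies equals
\[
\tr\big(C^{-1}(C-C')C'^{-1}(C-C')\big)\le\kappa^{-2}\|C-C'\|_2^2,
\]
and Pinsker's inequality gives the bound. The general case follows by taking the supremum over finite-dimensional marginals.

\end{document}
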